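\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
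\newcommand{\e}{\mathbf{e}}

\title[Conditioning Thresholds for Attainment]
{Conditioning Thresholds for Attainment in Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how ill-conditioned a smooth convex function must be in order to have a finite infimum and no minimizer.  Let $f$ have positive definite Hessian on $\R^n$, $n\geq2$, with condition number $O(K(r))$ on the ball of radius $r$, where $K$ is nondecreasing.  Boundedness below implies attainment for all such $f$ if and only if $\int^\infty dr/(r\sqrt{K(r)})=\infty$.  Thus growth like $(\log r)^2$ guarantees attainment and growth like $(\log r)^{2+\epsilon}$ does not.  The counterexamples are Lipschitz and realize any prescribed power law for the truncation error.  The classical criterion from quasiconformal theory stops near $\log r$, while radial counterexamples require superlinear growth.  We also measure the set of slopes $p$ for which $f-\ip{p}{\cdot}$ has a finite unattained infimum.  It has zero $(n-1)$-dimensional measure for all such $f$ if and only if $\int^\infty dr/K(r)=\infty$.  For $K(r)\asymp r^\beta$ with $0<\beta\leq1$, its largest possible Hausdorff dimension is $(n-1)\beta/(2-\beta)$.
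\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

A convex quadratic function with a finite infimum has a minimizer.  The same holds under polyhedral constraints \cite{FW1956}, for convex polynomial programs \cite{BK2002}, and for self-concordant functions \cite{NN1994}; see \cite{LLP2026} for a recent theorem of this type.  Smoothness and a positive definite Hessian are not enough, as $\sqrt{1+|x|^2}-x_1$ shows.  In two or more variables, the Hessian of this function has condition number $1+|x|^2$.  We ask how much of this ill-conditioning is forced by the absence of a minimizer.

The question is suggested by Nguyen's work on attainment boundaries \cite{N2026}.  To a finite convex function $f$ it associates three regions of slopes,
\[
  \cS_f:=\ran\partial f\ \subseteq\ \cB_f:=\dom f^*\ \subseteq\ \cC_f:=\overline{\dom f^*}.
\]
They contain the slopes $p$ for which the objective $t-\ip{p}{x}$ on the epigraph of $f$ is, respectively, solvable, bounded below, and nonnegative on the recession cone.  We call $\cN_f:=\cB_f\setminus\cS_f$ the \emph{nonattainment set}.  Nguyen computes the rates at which minimizers escape as the slope approaches $\cN_f$, and observes in an ellipsoidal model that the Hessian condition number diverges like the reciprocal of the distance to $\cN_f$ \cite[Proposition~8.2]{N2026}.  There the conditioning is computed from the model.  Here it is the only hypothesis.  For $f\in C^2(\R^n)$ with $n\geq2$ and $\nabla^2f\succ0$, we prescribe the growth of
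\[
  K_f(r):=\max_{|x|\leq r}\cond\nabla^2f(x),
  \qquad \cond H:=\frac{\lmax(H)}{\lmin(H)},
\]
and determine how large $\cN_f$ can be.

The closest earlier results come from geometric function theory.  When $K_f$ is bounded, $\nabla f$ is quasiconformal and hence surjective.  Such potentials were studied by Kovalev and Maldonado \cite{KM2005}, and Hamilton's compactness theorem for pinched convex hypersurfaces \cite{H1994} rests on a similar principle.  For unbounded distortion, the criterion of Lavrent'ev and Zorich \cite{Z1968,Z2004} gives surjectivity when $\int^\infty dr/(rK_f(r))=\infty$.  This excludes nonattainment by showing that every objective is solvable, so it gives no information once $\cC_f$ has a boundary.  Attainment criteria based on subdifferentials at infinity \cite{BN2026} are of a different kind: they assume the absence of asymptotic stationarity and make no hypothesis on the Hessian.

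Our main result is that attainment has a threshold of its own.  For a nondecreasing function $K\geq1$,
\begin{equation}\label{eq:main}
  \cN_f=\varnothing\ \text{ for every $f$ with }K_f=O(K)
  \quad\Longleftrightarrow\quad
  \int_1^\infty\frac{dr}{r\sqrt{K(r)}}=\infty;
\end{equation}
see Theorems~\ref{thm:attainment} and \ref{thm:sharp}.  Sufficiency comes from the monotonicity of $f^*\circ\nabla f$ along spirals whose total turning is the integral in \eqref{eq:main}.  For necessity we superpose ridge functions.  The resulting examples are smooth and Lipschitz, and their minimum over the ball of radius $r$ exceeds the infimum by $(\kappa+o(1))r^{-\nu}$, with $\nu>0$ arbitrary.  They therefore obey the escape laws of \cite{N2026}, although their condition numbers may grow as slowly as $(\log r)^{2+\epsilon}$.  In contrast, the uniform expansion at infinity assumed in \cite{N2026} forces $K_f(r)\geq cr^{1+\nu}$; see Remark~\ref{rem:expansion}.

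Beyond the threshold \eqref{eq:main}, the nonattainment set grows gradually.  It has Hausdorff dimension zero as long as $K_f(r)=r^{o(1)}$.  If $K_f(r)=O(r^\beta)$ with $0<\beta\leq1$, then
\[
  \dim_{\mathrm H}\cN_f\leq\frac{(n-1)\beta}{2-\beta},
\]
and equality occurs for every $n$ and $\beta$.  Theorem~\ref{thm:dimension} also gives the largest dimension compatible with each truncation rate $r^{-\nu}$.  Positive $(n-1)$-dimensional measure becomes possible exactly when $\int^\infty dr/K(r)<\infty$, which is also the threshold for radial functions.  These upper bounds follow from one covering estimate, Theorem~\ref{thm:covering}, which turns the inverse-margin law of the ellipsoidal model into a lower bound valid for every $f$ and most boundary slopes.

Section~\ref{sec:preliminaries} fixes notation, and Section~\ref{sec:margin} proves the covering estimate.  Section~\ref{sec:radial} treats the two thresholds for which radial functions are extremal.  Sections~\ref{sec:attainment} and \ref{sec:sharp} prove the two directions of \eqref{eq:main}, and Section~\ref{sec:dimension} proves the dimension formula.

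\section{Preliminaries on slopes and conditioning}\label{sec:preliminaries}

Throughout, $n\geq2$, $|\cdot|$ is the Euclidean norm, $B_r$ is the closed ball of radius $r$ about the origin, and $\cH^s$ is Hausdorff measure.  The letters $c$ and $C$ denote positive constants that may change from line to line; $c_n$ and $C_n$ depend only on $n$.  We often use that $\lmax$ is subadditive and $\lmin$ is superadditive on symmetric matrices.

A function $f\in C^2(\R^n)$ is \emph{admissible} if $\nabla^2f(x)\succ0$ for every $x$.  Then $K_f$ is continuous and nondecreasing.  The set $\cS_f=\nabla f(\R^n)$ is open by the inverse function theorem, and it contains $\interior\dom f^*$ by \cite[Theorems~23.4 and 23.5]{R1970}.  Hence
\[
  \cS_f=\interior\cC_f,\qquad \cN_f=\cB_f\cap\bd\cC_f.
\]
Every $p\in\bd\cC_f$ has an outer unit normal $u$, and this normal satisfies
\begin{equation}\label{eq:normal}
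  \ip{\nabla f(x)-p}{u}\leq0\qquad(x\in\R^n).
\end{equation}

For $r\geq0$, define the \emph{margin} of $p\in\bd\cC_f$ and the \emph{defect} of $p\in\cN_f$ by
\[
  \mu_p(r):=\min_{x\in B_r}|\nabla f(x)-p|,
  \qquad
  d_p(r):=\min_{x\in B_r}\{f(x)-\ip{p}{x}\}+f^*(p).
\]
The margin is the size of the smallest tilt of $p$ that produces a minimizer in $B_r$.  The defect is the error caused by truncating the problem to $B_r$.  Both are nonincreasing in $r$, and $\mu_p(r)$ is continuous in $(p,r)$.  For $\nu\geq0$, put
\[
  \cN_f^\nu:=\{p\in\cN_f:d_p(r)=O(r^{-\nu})\text{ as }r\to\infty\},
\]
so that $\cN_f^0=\cN_f$.  The defect controls the margin.

\begin{lemma}\label{lem:defect}
If $f$ is admissible, $p\in\cN_f$, and $r\geq0$, then $\int_r^\infty\mu_p(s)\,ds\leq d_p(r)$.  In particular, $r\mu_p(2r)\leq d_p(r)$.
\end{lemma}

\begin{proof}
The function $g:=f-\ip{p}{\cdot}+f^*(p)$ is nonnegative and has no critical point.  Solve $\dot x=-\nabla g(x)/|\nabla g(x)|$, starting from a minimizer of $g$ on $B_r$.  The solution exists for all $t\geq0$ and satisfies $|x(t)|\leq r+t$.  Thus, for every $T>0$,
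\[
  d_p(r)\geq g(x(0))-g(x(T))=\int_0^T|\nabla g(x(t))|\,dt\geq\int_r^{r+T}\mu_p(s)\,ds.\qedhere
\]
\end{proof}

A \emph{growth function} is a nondecreasing function $K:[0,\infty)\to[1,\infty)$.

\begin{remark}\label{rem:smoothing}
Averaging $K(tr)$ against a smooth probability density in $t$ supported in $[1/4,1/2]$ gives a growth function $\widetilde K$ that is smooth on $(0,\infty)$ and satisfies $K(r/4)\leq\widetilde K(r)\leq K(r/2)$.  This does not affect the convergence of the integrals in our tests, and $\widetilde K(r+1)\leq K(r)$ for $r\geq1$.  When constructing $f$ with $K_f=O(K)$, we may therefore assume that $K$ is smooth on $(0,\infty)$, and it suffices to prove $\cond\nabla^2f(x)\leq CK(|x|+1)$.
\end{remark}

\section{A universal inverse-margin law}\label{sec:margin}

A bound on the condition number makes $f$ satisfy a wave inequality on every plane.  The usual integration over a characteristic parallelogram then compares second differences in different directions.

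\begin{lemma}\label{lem:parallelogram}
Let $f$ be admissible, let $y\pm a$ and $y\pm b$ lie in $B_R$, and assume $\sqrt{K_f(R)}\,|b|\leq|a|$.  Then
\[
  f(y+b)+f(y-b)\leq f(y+a)+f(y-a).
\]
\end{lemma}

\begin{proof}
For $(s,t)\in[-1,1]^2$, set $F(s,t):=f\bigl(y+s\frac{a+b}2+t\frac{a-b}2\bigr)$.  The argument of $f$ lies in $B_R$.  If $H$ is the Hessian there, then
\[
  4\,\partial_s\partial_tF=\ip{Ha}{a}-\ip{Hb}{b}\geq\lmin(H)|a|^2-\lmax(H)|b|^2\geq0.
\]
Integration over the square gives $F(1,-1)+F(-1,1)\leq F(1,1)+F(-1,-1)$.
\end{proof}

An objective with a small margin is therefore almost constant on a wide tube, and only a limited number of such tubes fit in a ball.

\begin{theorem}\label{thm:covering}
Let $f$ be admissible, let $r,\mu>0$, and put $L:=K_f(4r)$.  The set
\[
  E(r,\mu):=\{p\in\bd\cC_f:\mu_p(r)\leq\mu\}
\]
can be covered by at most $C_nL^{(n-1)/2}$ closed balls of radius $12\mu\sqrt L$.  Consequently,
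\begin{equation}\label{eq:inverse-margin}
  \cH^{n-1}(E(r,\mu))\leq C_n\bigl(\mu K_f(4r)\bigr)^{n-1}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\rho:=r/\sqrt L\leq r$.  For $p\in E(r,\mu)$, let $g_p:=f-\ip{p}{\cdot}$, choose $x_p\in B_r$ with $|\nabla g_p(x_p)|\leq\mu$, and choose an outer unit normal $u_p$.  Let $I_p:=\{x_p+tu_p:r\leq t\leq2r\}$, and take $y\in I_p$ and $|b|\leq\rho$.  By \eqref{eq:normal}, $g_p$ is nonincreasing in the direction $u_p$.  Lemma~\ref{lem:parallelogram}, applied in $B_{4r}$ with $a=ru_p$, gives
\[
  g_p(y+b)+g_p(y-b)\leq g_p(y+ru_p)+g_p(y-ru_p)\leq2g_p(x_p).
\]
Since $|y\pm b-x_p|\leq3r$, convexity gives $g_p(y\pm b)\geq g_p(x_p)-3r\mu$.  Together these inequalities yield
\begin{equation}\label{eq:tube}
  |g_p(y+b)-g_p(x_p)|\leq3r\mu.
\end{equation}

Let $T_p\subset B_{4r}$ be the closed $\rho/2$-neighborhood of $I_p$.  Suppose that $z\in T_p\cap T_{p'}$.  By \eqref{eq:tube}, both $g_p$ and $g_{p'}$ have oscillation at most $6r\mu$ on the ball of radius $\rho/2$ about $z$.  Their difference has oscillation $\rho|p-p'|$ there, so $|p-p'|\leq12\mu\sqrt L$.  Slopes whose mutual distances exceed $12\mu\sqrt L$ thus have disjoint tubes.  Each tube has volume at least $c_nr\rho^{n-1}$, so such a family has at most $C_nL^{(n-1)/2}$ members.  A maximal family provides the centers of the covering.

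For every closed ball $B$, we have $B\cap\bd\cC_f\subset\bd(B\cap\cC_f)$.  Monotonicity of surface area for convex sets gives $\cH^{n-1}(B\cap\bd\cC_f)\leq\cH^{n-1}(\bd B)$.  Summing over the covering proves \eqref{eq:inverse-margin}.
\end{proof}

By \eqref{eq:inverse-margin}, if tilts of size $\mu$ produce minimizers in $B_r$ for a set of boundary slopes of fixed positive measure, then $K_f(4r)\geq c/\mu$.  The covering also applies to sets of smaller dimension.

\begin{corollary}\label{cor:lower}
Let $f$ be admissible, $\nu\geq0$, and $s>0$.  If $\cH^s(\cN_f^\nu)>0$, then
\[
  K_f(r)\geq c\,r^{2s(1+\nu)/(n-1+s)}\qquad(r\geq1).
\]
\end{corollary}

\begin{proof}
For some $M$, the set $A:=\{p\in\cN_f:d_p(r)\leq Mr^{-\nu}\text{ for all }r\geq1\}$ has positive $\cH^s$-measure, and hence positive $s$-dimensional Hausdorff content $\cH^s_\infty(A)$.  Lemma~\ref{lem:defect} gives $A\subset E(2r,Mr^{-1-\nu})$ for $r\geq1$.  By Theorem~\ref{thm:covering},
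\[
  0<\cH^s_\infty(A)\leq CK_f(8r)^{(n-1+s)/2}r^{-s(1+\nu)}\qquad(r\geq1).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:expansion}
Suppose that an admissible $f$ has a finite recession function $f^\infty$, and that for some $\nu>0$ and $c_0\in\R$,
\[
  f(ru)=rf^\infty(u)+c_0+O(r^{-\nu})\qquad\text{uniformly for }|u|=1.
\]
This follows from \cite[Assumption~4.1]{N2026}.  Since $f^\infty$ is the support function of $\cC_f$, that set is a convex body and $f(ru)-rf^\infty(u)$ is nonincreasing in $r$.  Hence $f\geq f^\infty+c_0$, and $f^*\leq-c_0$ on $\cC_f$.  For $p\in\bd\cC_f$ with outer unit normal $u$, we obtain $d_p(r)\leq f(ru)-rf^\infty(u)-c_0$.  Thus $\cN_f^\nu=\bd\cC_f$, and Corollary~\ref{cor:lower} with $s=n-1$ gives $K_f(r)\geq cr^{1+\nu}$.
\end{remark}

\section{Two thresholds with radial extremals}\label{sec:radial}

Part (i) of the next theorem is the Lavrent'ev--Zorich test for gradient maps.  It is not new, and we include its classical length--area proof for comparison.  Part (ii) is needed in Section~\ref{sec:attainment}.

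\begin{theorem}\label{thm:radial}
Let $K$ be a growth function.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every admissible $f$ with $K_f=O(K)$ has $\cS_f=\R^n$ if and only if $\int_1^\infty dr/(rK(r))=\infty$.
\item Every admissible $f$ with $K_f=O(K)$ has $\cH^{n-1}(\cN_f)=0$ if and only if $\int_1^\infty dr/K(r)=\infty$.
\end{enumerate}
In both parts, the counterexamples can be chosen radial.
\end{theorem}

\begin{proof}
Suppose that $\cS_f\neq\R^n$.  After subtracting a linear function, assume $\nabla f(0)=0$, and let $X:=(\nabla f)^{-1}$.  The open convex set $\cS_f$ lies in a half-space.  Hence there is a spherical cap of directions $\theta$ for which the ray $t\theta$ leaves $\cS_f$ at a uniformly bounded time $T(\theta)$.  We have $|X(t\theta)|\to\infty$ as $t\uparrow T(\theta)$, and $|X|\leq1$ on some ball $B_{t_0}\subset\cS_f$.  Let $\rho(x):=1/(|x|K_f(|x|))$ for $1<|x|<R$, and $\rho:=0$ elsewhere.  Then
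\[
  \Lambda_R:=\int_1^R\frac{dr}{rK_f(r)}\leq\int_{t_0}^{T(\theta)}\rho(X(t\theta))\,\|DX(t\theta)\|\,dt.
\]
H\"older's inequality, integration over the cap, and the substitution $p=\nabla f(x)$ give
\[
  c\Lambda_R^n\leq\int_{\cS_f}\rho(X)^n\|DX\|^n\,dp
  \leq\int_{\R^n}\rho(x)^nK_f(|x|)^{n-1}\,dx=C_n\Lambda_R.
\]
Thus $\Lambda_R$ is bounded in $R$, which proves sufficiency in (i).

Suppose that $\cH^{n-1}(\cN_f)>0$.  For some $M$, the compact set
\[
  A:=\{p\in\bd\cC_f:|p|\leq M,\ f^*(p)\leq M\}
\]
has measure $m:=\cH^{n-1}(A)\in(0,\infty)$.  By \eqref{eq:inverse-margin}, there is $c>0$ such that, for each $r>0$, the inequality $\mu_p(r)>c/K_f(4r)$ holds on a subset of $A$ of measure at least $m/2$.  Tonelli's theorem and Lemma~\ref{lem:defect} give
\[
  \frac{cm}2\int_0^\infty\frac{dr}{K_f(4r)}
  \leq\int_A\int_0^\infty\mu_p(r)\,dr\,d\cH^{n-1}(p)
  \leq m\bigl(f(0)+M\bigr).
\]
This proves sufficiency in (ii).

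If either integral in the statement converges, then the first one does.  Assume that $K$ is smooth, and choose a smooth even $\phi$ with $\phi(0)=0$, $\phi''>0$, and $\phi''(r)=1/(rK(r))$ for $r\geq1$.  Then $L:=\lim_{r\to\infty}\phi'(r)$ is finite.  The Hessian of $f(x):=\phi(|x|)$ has eigenvalues $\phi'(r)/r$ and $\phi''(r)$, where $r=|x|$.  For $r\geq1$ their ratio lies in $[\phi'(1),LK(r)]$, so $K_f=O(K)$.  Moreover $\cC_f=B_L\neq\R^n$, and for $|p|=L$,
\[
  f^*(p)=\int_0^\infty(L-\phi'(r))\,dr=\int_0^\infty r\phi''(r)\,dr.
\]
If $\int_1^\infty dr/K(r)<\infty$, this value is finite and $\cN_f=\bd B_L$.
\end{proof}

For radial $f$, the set $\cN_f$ is empty or a sphere.  Radial nonattainment is therefore possible exactly when $\int_1^\infty dr/K(r)<\infty$.

\section{Attainment under slowly growing condition numbers}\label{sec:attainment}

The images of nearby vectors under a well-conditioned positive matrix cannot turn far from those vectors.  This is the infinitesimal form of the $\delta$-monotonicity used in \cite{KM2005,K2007}.  We apply it to $f^*\circ\nabla f$ and show that, below the threshold, one slope in $\cN_f$ would force the whole boundary of $\cC_f$ into $\cN_f$.

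\begin{theorem}\label{thm:attainment}
Let $f$ be admissible and assume
\begin{equation}\label{eq:divergence}
  \int_1^\infty\frac{dr}{r\sqrt{K_f(r)}}=\infty.
\end{equation}
Then $\cN_f=\varnothing$.  That is, $f-\ip{p}{\cdot}$ attains its infimum whenever it is bounded below.
\end{theorem}

\begin{proof}
Suppose that $p\in\cN_f$, and let $u$ be an outer unit normal at $p$.  Define
\[
  w(x):=\ip{x}{\nabla f(x)}-f(x)=f^*(\nabla f(x)),
  \qquad\text{so that}\qquad \nabla w(x)=\nabla^2f(x)\,x.
\]
By \eqref{eq:normal},
\begin{equation}\label{eq:w-ray}
  w(Ru)\leq\ip{p}{Ru}-f(Ru)\leq f^*(p)\qquad(R\geq0).
\end{equation}

Fix $x_0\neq0$.  Let $\gamma:[0,\theta]\to S^{n-1}$ be a unit-speed arc from $x_0/|x_0|$ to $u$, and put
\[
  \Theta(r):=\int_{|x_0|}^r\frac{ds}{s\sqrt{K_f(s)}}.
\]
By \eqref{eq:divergence}, $\Theta(R)=\theta$ for some $R\geq|x_0|$.  The spiral $x(r):=r\gamma(\Theta(r))$, $|x_0|\leq r\leq R$, joins $x_0$ to $Ru$.  Its velocity is $v+b$, where $v:=\gamma(\Theta(r))$ and $|b|=K_f(r)^{-1/2}$.  With $H:=\nabla^2f(x(r))$, we have $\ip{Hb}{b}\leq\lmin(H)\leq\ip{Hv}{v}$.  The Cauchy--Schwarz inequality for $H$ gives
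\[
  \frac{d}{dr}w(x(r))=r\ip{Hv}{v+b}
  \geq r\Bigl(\ip{Hv}{v}-\sqrt{\ip{Hv}{v}\ip{Hb}{b}}\Bigr)\geq0.
\]
Together with \eqref{eq:w-ray}, this shows that $w\leq f^*(p)$ on $\R^n$.

Thus $f^*\leq f^*(p)$ on $\cS_f$, and by lower semicontinuity on its closure $\cC_f$.  It follows that $\cN_f=\bd\cC_f$.  This boundary has positive $\cH^{n-1}$-measure, because $\cC_f$ is a convex set with nonempty interior and $\cC_f\neq\R^n$.  Theorem~\ref{thm:radial}(ii), with $K=K_f$, gives $\int_1^\infty dr/K_f(r)<\infty$.  Hence
\[
  \int_1^\infty\frac{dr}{r\sqrt{K_f(r)}}
  \leq\Bigl(\int_1^\infty\frac{dr}{r^2}\Bigr)^{1/2}\Bigl(\int_1^\infty\frac{dr}{K_f(r)}\Bigr)^{1/2}<\infty,
\]
contrary to \eqref{eq:divergence}.
\end{proof}

\begin{remark}
The restriction $n\geq2$ is necessary, since $K_f\equiv1$ for $f(x)=e^x$ on $\R$.  Condition \eqref{eq:divergence} is preserved by invertible affine changes of variables, which replace $K_f(r)$ by a function bounded by $CK_f(Cr)$ for $r\geq1$.
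\end{remark}

\section{Well-conditioned functions without minimizers}\label{sec:sharp}

The converse of Theorem~\ref{thm:attainment} holds for every growth function.  We add averages of ridge functions $x\mapsto\ell_j(\ip{x}{\omega})$, with $\omega$ ranging over increasing balls $P_j$.  Each summand is degenerate where it begins to be nonzero.  The next summand repairs this if the radius of $P_{j+1}$ exceeds that of $P_j$ by about $K(e^j)^{-1/2}$.  When these increments are summable, all the balls fit in a half-space, so all the summands decrease in a common direction.

\begin{theorem}\label{thm:sharp}
Let $K$ be a growth function with $\int_1^\infty dr/(r\sqrt{K(r)})<\infty$, and let $\nu>0$.  There is an admissible, Lipschitz, strictly positive $f\in C^\infty(\R^n)$ such that $K_f=O(K)$ and, for some $\kappa>0$,
\[
  \min_{B_r}f\sim\kappa r^{-\nu}\qquad(r\to\infty).
\]
In particular, $\inf f=0$ is not attained.
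\end{theorem}

\begin{proof}
We use the reductions of Remark~\ref{rem:smoothing}.  Constants may depend on $n$, $\nu$, and $K$, but not on $j$ or $x$.

\emph{Step 1: the balls.}
The function $b(t):=K(e^t)^{-1/2}\leq1$ is nonincreasing and integrable on $[0,\infty)$.  Define
\[
  \delta_j:=\Bigl(\frac2j\int_{j/2}^\infty b(t)^2\,dt\Bigr)^{1/2}\quad(j\geq1),\qquad\delta_0:=\delta_1.
\]
This sequence is positive and nonincreasing, and
\begin{equation}\label{eq:delta}
  \delta_j^2\geq\frac1{K(e^j)},\qquad\int_j^\infty b(t)^2\,dt\leq j\delta_j^2\qquad(j\geq1).
\end{equation}
It is summable by the argument of Stechkin's lemma.  Indeed, for $2^{k+1}\leq j<2^{k+2}$ we have $\delta_j^2\leq2^{-k}\sum_{l\geq k}2^lb(2^l)^2$, and therefore
\[
  \sum_{j\geq2}\delta_j\leq2\sum_{k\geq0}\sum_{l\geq k}2^{(k+l)/2}b(2^l)\leq C\sum_{l\geq0}2^lb(2^l)<\infty.
\]
Choose $\eta>0$ with $\eta\sum_{j\geq0}\delta_j=1/8$, and fix a unit vector $\e$.  For $j\geq0$, let $P_j$ be the closed ball with center $-\e/2$ and radius $\frac18+\eta\sum_{i<j}\delta_i\leq\frac14$.  Every $\omega\in P_j$ satisfies
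\begin{equation}\label{eq:omega}
  |\omega|\leq\tfrac34,\qquad\ip{\omega}{\e}\leq-\tfrac14.
\end{equation}

\emph{Step 2: the profiles.}
Put $q:=e^{-\nu-2}$.  For $j\geq1$, let $\theta_j(s):=1$ for $0<s\leq1$ and $\theta_j(s):=\min\{1,1/(\delta_j^2K(s))\}$ for $s>1$.  Define $\ell_j\in C^1(\R)$ by $\ell_j=0$ on $(-\infty,0]$ and
\[
  \ell_j'(s):=q^j\exp\int_1^s\theta_j(t)\,\frac{dt}t\qquad(s>0).
\]
Both $\theta_j(s)$ and $\ell_j'(s)/s$ are nonincreasing, and $\ell_j'(s)=q^js$ on $(0,1]$.  Hence
\[
  \ell_j''(s)=\theta_j(s)\,\ell_j'(s)/s
\]
is nonincreasing on $(0,\infty)$ and at most $q^j$.  At $s=1$ we take this formula as the definition of $\ell_j''$.  Since $\theta_{j+1}\geq\theta_j$, we have $\ell_{j+1}'\geq q\ell_j'$, and so
\begin{equation}\label{eq:profile}
  s\,\ell_{j+1}''(s)\geq q\,\theta_j(s)\,\ell_j'(s)\qquad(s>0).
\end{equation}
By \eqref{eq:delta}, $\int_1^\infty\theta_j(t)\,dt/t\leq2j$, which gives $0\leq\ell_j'\leq e^{-\nu j}$.  Finally, let
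\[
  \ell_0(s):=\int_{-\infty}^s(s-t)(1+t^2)^{-1-\nu/2}\,dt.
\]
This function is positive, increasing, and Lipschitz.  It satisfies $\ell_0''(s)=(1+s^2)^{-1-\nu/2}$, and $\ell_0(-s)\sim s^{-\nu}/(\nu(\nu+1))$ as $s\to\infty$.

Define
\[
  G(x):=\sum_{j\geq0}\int_{P_j}\ell_j(\ip{x}{\omega})\,d\omega,
  \qquad
  H_j(x):=\int_{P_j}\ell_j''(\ip{x}{\omega})\,\omega\omega^{\trans}\,d\omega.
\]
The bounds on $\ell_j'$ and $\ell_j''$ show that $G$ is convex and Lipschitz, with Lipschitz gradient.  Each $\ell_j''$ is continuous outside $\{0,1\}$.  By dominated convergence, $G$ is $C^2$ away from the origin, with $\nabla^2G=\sum_jH_j$.

\emph{Step 3: comparison of consecutive terms.}
Fix $x=rv$ with $r\geq1$ and $|v|=1$, and let $h_j:=\max_{\omega\in P_j}\ip{v}{\omega}$.  Then $h_{j+1}=h_j+\eta\delta_j\leq3/4$.  Suppose that $j\geq0$ and $h:=h_{j+1}>0$.  Let
\[
  Q:=\{\omega\in P_{j+1}:\ip{v}{\omega}\geq0\},
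\]
and let $A$ be the largest $(n-1)$-dimensional volume of a section of $Q$ orthogonal to $v$.  The convex body $Q$ contains a ball of diameter $\min\{h,1/4\}\geq h/3$.  Hence $A\geq c_nh^{n-1}$.  The cones over the largest section, with apexes at the highest and lowest points of $Q$, show that its volume satisfies $|Q|\geq Ah/(3n)$.

For a unit vector $\xi$, let $\omega_*$ maximize $|\ip{\omega}{\xi}|$ on $Q$.  The maximum is at least $h/6$.  On $\frac34\omega_*+\frac14Q\subset Q$, the function $|\ip{\omega}{\xi}|$ is at least half of its maximum.  Therefore $\int_Q\ip{\omega}{\xi}^2\,d\omega\geq c_nh^2|Q|$.  Since $\ell_{j+1}''$ is nonincreasing on $(0,\infty)$, we obtain
\begin{equation}\label{eq:lower-H}
  \lmin(H_{j+1})\geq c_nAh^3\,\ell_{j+1}''(rh).
\end{equation}

We claim that
\begin{equation}\label{eq:chain}
  \lmax(H_j)\leq CK(r)\,\lmin(H_{j+1})\qquad(1\leq j\leq\log r).
\end{equation}
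If $h_j\leq0$, then $H_j=0$.  Otherwise $h\geq\eta\delta_j$, and
\[
  \lmax(H_j)\leq\int_Q\ell_j''(r\ip{v}{\omega})\,d\omega\leq A\int_0^h\ell_j''(rt)\,dt=\frac{A\,\ell_j'(rh)}r.
\]
Combining this with \eqref{eq:profile} and \eqref{eq:lower-H} gives
\[
  \lmin(H_{j+1})\geq ch^2\theta_j(rh)\,\lmax(H_j)\geq c\,\delta_j^2\theta_j(r)\,\lmax(H_j).
\]
For $j\leq\log r$, \eqref{eq:delta} yields $\delta_j^2\theta_j(r)\geq\min\{\delta_j^2,1/K(r)\}=1/K(r)$.  This proves \eqref{eq:chain}.

\emph{Step 4: the remaining terms.}
Since $|\ip{x}{\omega}|\leq r$ on $P_0$, we have $\lmin(H_0)\geq cr^{-\nu-2}$.  Thus
\begin{equation}\label{eq:tail}
  \sum_{j>\log r}\lmax(H_j)\leq C\sum_{j>\log r}q^j\leq Cr^{-\nu-2}\leq C\lmin(H_0).
\end{equation}
If $h_0\leq-\eta\delta_0/2$, then $|\ip{x}{\omega}|\geq cr$ on $P_0$, so $\lmax(H_0)\leq Cr^{-\nu-2}\leq C\lmin(H_0)$.  Otherwise $h_1\geq\eta\delta_0/2$, and \eqref{eq:lower-H} gives
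\[
  \lmin(H_1)\geq c\,\ell_1''(r)\geq\frac c{rK(r)},
  \qquad\text{while}\qquad
  \lmax(H_0)\leq C\int_\R\ell_0''(rt)\,dt\leq\frac Cr.
\]
In both cases, $\lmax(H_0)\leq CK(r)\bigl(\lmin(H_0)+\lmin(H_1)\bigr)$.  Adding this to \eqref{eq:chain} and \eqref{eq:tail}, we find
\begin{equation}\label{eq:G}
  \lmax(\nabla^2G(x))\leq CK(|x|)\,\lmin(\nabla^2G(x))
\end{equation}
for $|x|\geq1$.  For $0<|x|\leq1$, the matrix $\nabla^2G(x)$ is bounded and $\lmin(H_0)\geq c$, so \eqref{eq:G} holds there as well.

\emph{Step 5: smoothing and the defect.}
Let $f$ be the convolution of $G$ with a smooth radial probability density supported in $B_1$.  Then $f$ is smooth, positive, Lipschitz, and admissible.  Averaging \eqref{eq:G} gives $\cond\nabla^2f(x)\leq CK(|x|+1)$.

The function $f$ is strictly convex and invariant under the orthogonal maps fixing $\e$, so its minimizer on $B_r$ lies on $\R\e$.  By \eqref{eq:omega}, $f$ decreases in the direction $\e$.  Hence $\min_{B_r}f=f(r\e)$.  For $r\geq4$, only the term $j=0$ of $G$ is nonzero on $r\e+B_1$, and so
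\[
  r^\nu f(r\e)\longrightarrow\kappa:=\frac1{\nu(\nu+1)}\int_{P_0}|\ip{\omega}{\e}|^{-\nu}\,d\omega.\qedhere
\]
\end{proof}

Theorems~\ref{thm:attainment} and \ref{thm:sharp} prove \eqref{eq:main}.  Table~\ref{tab:thresholds} places this test between those of Theorem~\ref{thm:radial}.

\begin{table}[ht]
\centering
\caption{Each property holds for all admissible $f$ with $K_f=O(K)$ exactly when the integral diverges.  The first row is classical.}
\label{tab:thresholds}
\begin{tabular}{@{}llll@{}}
\toprule
Property & integral & holds for & fails for\\
\midrule
$\cS_f=\R^n$ & $\int^\infty dr/(rK)$ & $\log r$ & $(\log r)^{1+\epsilon}$\\[2pt]
$\cS_f=\cB_f$ & $\int^\infty dr/(r\sqrt K)$ & $(\log r)^2$ & $(\log r)^{2+\epsilon}$\\[2pt]
$\cH^{n-1}(\cB_f\setminus\cS_f)=0$ & $\int^\infty dr/K$ & $r\log r$ & $r(\log r)^{1+\epsilon}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
In Theorem~\ref{thm:sharp}, the function $d(r):=f(r\e)$ is convex and decreasing, with $d(r)\sim\kappa r^{-\nu}$.  Hence $d'(r)\sim-\nu\kappa r^{-\nu-1}$ by \cite[Lemma~6.1]{N2026}.  By symmetry, for small $\mu>0$ the minimizer of $f+\mu\ip{\e}{\cdot}$ is $r_\mu\e$, where $d'(r_\mu)=-\mu$.  Thus $r_\mu\sim(\nu\kappa/\mu)^{1/(\nu+1)}$, as in \cite[Theorem~6.2]{N2026}.  Prescribing the escape exponent at one slope therefore does not raise the threshold.
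\end{remark}

\section{Dimension of the nonattainment set}\label{sec:dimension}

The escape exponent does matter when it is prescribed on a set of slopes of positive dimension.  We show that the exponent in Corollary~\ref{cor:lower} is optimal.  The example is a sum of regularized maxima of a radial function and linear functions, arranged along a Cantor set of directions.  For bounded condition numbers, convex potentials whose Hessians are singular on prescribed thin sets were constructed in \cite{KM2005}.

\begin{theorem}\label{thm:dimension}
Let $\nu\geq0$ and $0<\beta\leq1+\nu$.  Every admissible $f$ with $K_f(r)=O(r^\beta)$ satisfies
\[
  \dim_{\mathrm H}\cN_f^\nu\leq s_*:=\frac{(n-1)\beta}{2+2\nu-\beta}.
\]
Equality holds for some admissible Lipschitz $f\in C^\infty(\R^n)$ with $K_f(r)=O(r^\beta)$.
\end{theorem}

\begin{proof}
If $s>0$ and $\cH^s(\cN_f^\nu)>0$, then Corollary~\ref{cor:lower} gives $2s(1+\nu)\leq\beta(n-1+s)$, that is, $s\leq s_*$.  It remains to construct the example.  Constants below do not depend on the level $k$ or on $x$.

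\emph{Step 1: a radial function and the scales.}
Choose a smooth even $\phi$ with $\phi''>0$ such that $\eps:=1-\phi'$ satisfies
\[
  \eps(r)=r^{-\beta}\exp\bigl((\log r)^{2/3}\bigr)\qquad\text{for large }r.
\]
This is possible because the right-hand side tends to zero and eventually has negative derivative.  The function $\eps$ is positive and decreasing, and $\phi''(r)\sim\beta\eps(r)/r$.  Hence $\Phi(x):=\phi(|x|)$ is smooth and admissible, with
\begin{equation}\label{eq:Phi-Hessian}
  c\,\frac{\eps(|x|)}{|x|}\,I\preceq\nabla^2\Phi(x)\preceq\frac C{|x|}\,I\qquad(|x|\geq1).
\end{equation}
Put $\gamma:=1+\nu-\beta\geq0$.  For large $k$, define
\[
  R_k:=e^{k^2},\qquad\eps_k:=\eps(R_k)=e^{-\beta k^2+k^{4/3}},\qquad
  \delta_k:=\sqrt{\eps_k},\qquad a_k:=e^{-\gamma k^2-2k^{4/3}}.
\]
Fix $k_0$ so large that, for $k\geq k_0$, these formulas hold and
\[
  \eps_k\leq\tfrac1{10},\qquad\delta_{k+1}\leq\tfrac16\delta_k,\qquad a_{k+1}\leq\tfrac1{10}a_k,\qquad R_{k+1}>8R_k.
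\]
The function
\[
  \Phi_k(x):=|x|+\int_{|x|}^{R_k}\eps(s)\,ds+2\eps_kR_k
\]
differs from $\Phi$ by a constant, and it satisfies
\begin{equation}\label{eq:Phi-k}
\begin{aligned}
  &\Phi_k(x)>(1+2\eps_k)|x| &&\text{if }|x|<R_k,\\
  &(1-\eps_k)|x|\leq\Phi_k(x)\leq|x|+2\eps_kR_k &&\text{if }|x|\geq R_k.
\end{aligned}
\end{equation}

\emph{Step 2: a tree of directions.}
Let $U_{k_0}$ consist of one unit vector.  Let the children of $u\in U_k$ form a maximal $7\delta_{k+1}$-separated subset of the cap $\{v\in S^{n-1}:|v-u|\leq\delta_k/2\}$, and let $U_{k+1}$ be the set of all children.  By maximality, each $u\in U_k$ has at least $c_n(\delta_k/\delta_{k+1})^{n-1}$ children.  By induction, $U_k$ is $7\delta_k$-separated.  For $u\in U_k$, define the inner and outer sectors
\begin{align*}
  I_k(u)&:=\bigl\{rv:v\in S^{n-1},\ |v-u|\leq\delta_k,\ r\geq8R_k\bigr\},\\
  O_k(u)&:=\bigl\{rv:v\in S^{n-1},\ |v-u|\leq3\delta_k,\ r\geq R_k\bigr\}.
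\end{align*}
The outer sectors of one level are disjoint.  Let $I_k$ and $O_k$ be the unions over $u\in U_k$.  Since $\delta_k/2+3\delta_{k+1}\leq\delta_k$, we have
\begin{equation}\label{eq:nested}
  O_{k+1}\subset I_k\subset O_k.
\end{equation}

\emph{Step 3: flattening on the inner sectors.}
We construct smooth convex $2$-Lipschitz functions $f_k$ such that
\begin{equation}\label{eq:f-k}
\begin{aligned}
  f_k&=\Phi_k &&\text{outside }O_k,\\
  f_k&=(1+\tfrac32\eps_k)\ip{u}{\cdot} &&\text{near }I_k(u),\quad u\in U_k,\\
  \nabla^2f_k(x)&\preceq C|x|^{-1}I &&\text{for }|x|\geq1.
\end{aligned}
\end{equation}
For $u\in U_k$, let $V(u):=\{x:\Phi_k(x)\leq(1+2\eps_k)\ip{u}{x}\}$.  By \eqref{eq:Phi-k}, every point of $V(u)$ satisfies $|x|\geq R_k$ and $\ip{u}{x}\geq(1-3\eps_k)|x|$.  Thus $V(u)$ is a closed subset of $O_k(u)$ on which $\ip{u}{x}\geq|x|/2$.

Fix a smooth convex $\chi:\R\to\R$ with $\chi(z)=3/2$ for $z\leq1$ and $\chi(z)=z$ for $z\geq2$.  On the half-space where $t:=\ip{u}{x}>0$, set
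\[
  z:=\frac{\Phi_k(x)-t}{\eps_kt},\qquad F_u(x):=t+\eps_kt\,\chi(z).
\]
In this half-space $V(u)=\{z\leq2\}$, and $F_u=\Phi_k$ where $z\geq2$.  Hence the function $f_k$ that equals $F_u$ on each $V(u)$ and $\Phi_k$ elsewhere is smooth.  On $I_k(u)$,
\[
  \Phi_k(x)\leq(1+\tfrac14\eps_k)|x|<(1+\eps_k)(1-\tfrac12\eps_k)|x|\leq(1+\eps_k)t,
\]
so $z<1$ there.  This gives the first two properties in \eqref{eq:f-k}.  Differentiation yields
\[
  \nabla^2F_u=\chi'(z)\nabla^2\Phi+\frac{\chi''(z)}{\eps_kt}\,\zeta\zeta^{\trans},
  \qquad\zeta:=\nabla\Phi-(1+z\eps_k)u.
\]
Since $0\leq\chi'\leq1$ and $\chi''\geq0$, the function $f_k$ is convex.  Where $\chi''(z)\neq0$, we have $1\leq z\leq2$ and $x\in V(u)$.  There $t\geq|x|/2$ and $|\zeta|\leq\eps(|x|)+3\delta_k+2\eps_k\leq6\delta_k$.  Together with \eqref{eq:Phi-Hessian}, this gives the third property.  Finally, $f_k$ is convex and $f_k(x)-2|x|$ is bounded above, so $f_k$ is $2$-Lipschitz.

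\emph{Step 4: summation and conditioning.}
Let $f:=\sum_{k\geq k_0}a_kf_k$.  If $|x|=8R_j$ and $k>j\geq k_0$, then $f_k(x)=\Phi_k(x)$, and hence $0\leq f_k(x)-|x|\leq\sum_{i=j}^k\eps_iR_{i+1}$.  It follows that
\begin{equation}\label{eq:T-j}
  \sum_{k>j}a_k\bigl(f_k(x)-|x|\bigr)\leq T_j:=2\sum_{i\geq j}a_i\eps_iR_{i+1}\qquad(|x|=8R_j).
\end{equation}
Since $a_i\eps_iR_{i+1}=\exp(-\nu i^2-i^{4/3}+2i+1)$, we have
\begin{equation}\label{eq:T-small}
  R_{j+1}^\nu T_j\leq2\sum_{i\geq j}\exp\bigl((1+\nu)(2i+1)-i^{4/3}\bigr)\longrightarrow0\qquad(j\to\infty).
\end{equation}
The series for $f$ thus converges at some point.  By the uniform Lipschitz bound, it converges locally uniformly to a Lipschitz function.  On any bounded set, all but finitely many $f_k$ differ from $\Phi$ by constants.  Hence $f$ is smooth and admissible, and $\nabla^2f=\sum_ka_k\nabla^2f_k$.

Let $r=|x|$ be large, and let $k\geq k_0$ be the first level with $x\notin O_k$.  Since $O_k$ is closed, $\nabla^2f_k(x)=\nabla^2\Phi(x)$, and so $\lmin(\nabla^2f(x))\geq ca_k\eps(r)/r$.  If $k=k_0$, then $\lmax(\nabla^2f(x))\leq Ca_k/r$.  If $k>k_0$, then $x\in O_{k-1}$.  By \eqref{eq:nested} and \eqref{eq:f-k}, $\nabla^2f_i(x)=0$ for $i\leq k-2$, so $\lmax(\nabla^2f(x))\leq Ca_{k-1}/r$.  In this case $r\geq R_{k-1}$, which gives $k\leq1+\sqrt{\log r}$ and
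\[
  a_{k-1}/a_k\leq e^{Ck}\leq C\exp\bigl((\log r)^{2/3}\bigr).
\]
In both cases, $\cond\nabla^2f(x)\leq C\exp\bigl((\log r)^{2/3}\bigr)/\eps(r)=Cr^\beta$.

\emph{Step 5: every branch gives a slope in $\cN_f^\nu$.}
Let $(u_k)_{k\geq k_0}$ be a branch of the tree.  Then $|u_i-u_k|\leq\delta_k$ for $i\geq k$, so the branch has a limit $u_\infty$ with $|u_\infty-u_k|\leq\delta_k$.  Put
\[
  p_k:=(1+\tfrac32\eps_k)u_k,\qquad p:=\sum_{k\geq k_0}a_kp_k,\qquad
  g:=f-\ip{p}{\cdot}=\sum_{k\geq k_0}a_k\bigl(f_k-\ip{p_k}{\cdot}\bigr).
\]
Each term of the last series is convex and vanishes on an open set, so it is nonnegative.  By \eqref{eq:Phi-k}, the $k$th term is positive for $|x|<R_k$.  Thus $g>0$ everywhere.

At $x_j:=8R_ju_\infty$, the terms with $k\leq j$ vanish because $x_j\in I_k(u_k)$.  For $k>j$,
\[
  \ip{p_k}{x_j}\geq(1+\tfrac32\eps_k)(1-\tfrac12\eps_k)|x_j|\geq|x_j|.
\]
Hence \eqref{eq:T-j} gives $g(x_j)\leq T_j\to0$.  Therefore $f^*(p)=0$ and $p\in\cN_f$.  For $8R_j\leq r<8R_{j+1}$, we have $r^\nu d_p(r)\leq(8R_{j+1})^\nu T_j$.  By \eqref{eq:T-small}, $p\in\cN_f^\nu$.

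\emph{Step 6: the dimension.}
Suppose that two branches first differ at level $k$, and put $D:=|u_k-u_k'|\geq7\delta_k$.  For $i>k$, we have $|u_i-u_i'|\leq D+2\delta_k\leq2D$.  The corresponding slopes therefore satisfy
\begin{equation}\label{eq:separation}
  |p-p'|\geq a_kD-4D\sum_{i>k}a_i\geq\tfrac59a_kD\geq a_k\delta_k.
\end{equation}
Choose a random branch by selecting a child uniformly at each level, and let $\sigma$ be the law of its slope.  This is a probability measure on a compact subset of $\cN_f^\nu$.  The branch passes through a given element of $U_k$ with probability at most $C^k\delta_k^{n-1}$.  By \eqref{eq:separation}, every Borel set $A$ with $a_{k+1}\delta_{k+1}\leq\operatorname{diam}A<a_k\delta_k$ satisfies
\[
  \sigma(A)\leq C^k\delta_k^{n-1}=e^{-(n-1)\beta k^2/2+o(k^2)},
  \qquad
  \operatorname{diam}A=e^{-(\gamma+\beta/2)k^2+o(k^2)}.
\]
Since $(n-1)\beta/(2\gamma+\beta)=s_*$, for each $0<s<s_*$ we obtain $\sigma(A)\leq(\operatorname{diam}A)^s$ whenever $\operatorname{diam}A$ is small enough.  The mass distribution principle \cite[Section~4.1]{F2003} gives $\dim_{\mathrm H}\cN_f^\nu\geq s_*$.
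\end{proof}

\begin{remark}
For $\nu=0$ and $\beta=1$, the example has $\dim_{\mathrm H}\cN_f=n-1$, although $\cH^{n-1}(\cN_f)=0$ by Theorem~\ref{thm:radial}(ii).  The function $\sqrt{1+|x|^2}$, which underlies the ellipsoidal model of \cite{N2026}, is extremal for $\nu=1$ and $\beta=2$.  Its quadratic ill-conditioning is unavoidable because an $(n-1)$-dimensional set of objectives shares the defect $O(r^{-1})$.  For one such objective, growth like $(\log r)^{2+\epsilon}$ is enough.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BN2026}
N.~X.~D. Bao and N.~M. Nam, \emph{Convex generalized differentiation at infinity}, arXiv:2606.11538, 2026.

\bibitem{BK2002}
E.~G. Belousov and D.~Klatte, \emph{A Frank--Wolfe type theorem for convex polynomial programs}, Comput. Optim. Appl. \textbf{22} (2002), 37--48.

\bibitem{F2003}
K.~Falconer, \emph{Fractal Geometry: Mathematical Foundations and Applications}, 2nd ed., Wiley, 2003.

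\bibitem{FW1956}
M.~Frank and P.~Wolfe, \emph{An algorithm for quadratic programming}, Naval Res. Logist. Quart. \textbf{3} (1956), 95--110.

\bibitem{H1994}
R.~S. Hamilton, \emph{Convex hypersurfaces with pinched second fundamental form}, Comm. Anal. Geom. \textbf{2} (1994), 167--172.

\bibitem{K2007}
L.~V. Kovalev, \emph{Quasiconformal geometry of monotone mappings}, J. Lond. Math. Soc. (2) \textbf{75} (2007), 391--408.

\bibitem{KM2005}
L.~V. Kovalev and D.~Maldonado, \emph{Mappings with convex potentials and the quasiconformal Jacobian problem}, Illinois J. Math. \textbf{49} (2005), 1039--1060.

\bibitem{LLP2026}
J.~H. Lee, X.~Li, and T.-S. Pham, \emph{An extension of the Frank--Wolfe theorem}, arXiv:2612.08692, 2026.

\bibitem{NN1994}
Yu.~Nesterov and A.~Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.

\bibitem{N2026}
V.~Nguyen, \emph{Attainment boundaries and escape rates in asymptotically conic optimization}, arXiv:2608.10341, 2026.

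\bibitem{R1970}
R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Z1968}
V.~A. Zorich, \emph{Admissible order of growth of the characteristic of quasiconformality in M.~A.~Lavrent'ev's theorem}, Dokl. Akad. Nauk SSSR \textbf{181} (1968), 530--533.

\bibitem{Z2004}
V.~A. Zorich, \emph{Asymptotics of the admissible growth of the coefficient of quasiconformality at infinity and injectivity of immersions of Riemannian manifolds}, Publ. Inst. Math. (Beograd) (N.S.) \textbf{75(89)} (2004), 53--57.

\end{thebibliography}

\end{document}
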